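\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype,enumitem,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\FIXPa}{\mathsf{FIXP}_a}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\amp}{\operatorname{amp}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\sqr}{\operatorname{sq}}

\title{Certified Inference for Deep Equilibrium Networks without Promises:
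A Degree Algorithm with Counting Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study certified inference in $\tanh$ deep equilibrium networks (DEQs)
when nothing is promised about the weights. The task is to return a point
within $2^{-b}$ of an exact equilibrium of nonzero index, that is, one
that survives all sufficiently small perturbations of the layer map. We
give an algorithm that succeeds on every rational instance. It runs in
polynomial time with an oracle in the counting hierarchy, hence in
polynomial space, and it does not depend on Schanuel's conjecture. For
factorized networks of fixed interface dimension with polynomially
quantized data, it runs in polynomial time, with no hypothesis on
contraction, conditioning, or branch length.

In general the problem is hard for the entire polynomial hierarchy under
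randomized reductions, even for bounded weights, constant accuracy, and
networks with exactly two equilibria. If the index requirement is dropped,
inference remains $\FIXPa$-hard, and it is PosSLP-hard for bounded-weight
networks with a unique equilibrium.
\end{abstract}

\section{Introduction}
A deep equilibrium network is evaluated by solving an equation such as
$x=\tanh(Wx+c)$~\cite{bai2019}. Brouwer's theorem supplies a solution for
every choice of weights, but it supplies neither a way to find one nor a
rule for stopping. A computed state can have a tiny residual and still be
far from every equilibrium. Certified inference asks for a state that is
provably within $2^{-b}$ of an exact one.

Borisevich~\cite{borisevich2026} obtains such states in polynomial time
under quantitative promises: a contraction gap, or bounds on the
conditioning and length of a continuation branch. Outside these classes
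his solver may report \emph{inconclusive}, and he points out that this
outcome says nothing about the intrinsic difficulty of the instance. Two
questions remain. Can the inconclusive outcome be eliminated? If so, what
does inference cost?

Neither question is answered by real algebraic geometry. The equilibrium
equation is a system of exponential equations, and the known decision
procedure for general systems of this kind assumes Schanuel's
conjecture~\cite{macintyre1996}. Near a fold, the existence of a real
equilibrium depends on the sign of a transcendental expression for which
no separation bound is known.

We answer the first question affirmatively and place the cost between the
polynomial hierarchy $\PH$ and the counting hierarchy $\CH$.
Theorem~\ref{thm:main} solves certified inference for every rational
$\tanh$ network in $\FP^{\CH}$. The algorithm never decides whether a
doubtful equilibrium exists. It finds a small region that contains an odd
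number of roots of a polynomial surrogate, and degree theory then forces
an exact equilibrium into that region. The exponent of the running time
depends only on the dimension through which the recurrence factors.
Corollary~\ref{cor:factorized} therefore gives polynomial time for
quantized networks of fixed interface dimension, including multistable
and singular ones.

Theorem~\ref{thm:counting} shows why counting appears. It constructs
networks with exactly two equilibria, of indices $\iota$ and $1-\iota$,
where $\iota$ is a prescribed signed count of satisfying assignments.
Certified inference is consequently hard for $\PH$ under randomized
reductions. Theorem~\ref{thm:arithmetic} gives lower bounds that hold even
when any equilibrium is an acceptable answer. Section~\ref{sec:scope}
collects the guarantees and their limits.

\section{Related work and complexity background}

\subsection{Conditional inference guarantees}
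Contraction and monotonicity conditions give a unique equilibrium and a
convergent solver~\cite{elghaoui2021,winston2020,jafarpour2021}.
Borisevich~\cite{borisevich2026} converts these guarantees into bit
bounds and extends them through simple folds. We use his accuracy model
and his factorized recurrence, and we drop his geometric promises.

For piecewise-linear activations, Pals et al.~\cite{pals2024} find the
fixed points of a rank-$r$ network by solving $O(n^r)$ linear systems.
A smooth activation has no linear regions to enumerate.
Corollary~\ref{cor:factorized} is a counterpart for $\tanh$ that returns
one equilibrium. The substitution that makes a sigmoid layer with lattice
weights rational in a few exponentials is standard, and is used for
counting purposes by Lezeau and Lotz~\cite{lezeau2026}.

\subsection{Exponential equations and degree methods}
Franek, Ratschan, and Zgliczynski~\cite{franek2016} use topological degree
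to decide robust instances of analytic systems. Their theorem gives
termination on those instances, without a bound in terms of the input
length. Our bound rests on Ax's theorem~\cite{ax1971}, Gabrielov's
multiplicity estimate~\cite{gabrielov1995}, and the multiplicity operators
of Binyamini and Novikov~\cite{binyamini2015}. The proof of
Proposition~\ref{prop:local} adapts their Lemma~7 and Theorem~2 and tracks
the constants. Okuno~\cite{okuno2026}, extending an argument of Wang,
applies Ax's theorem to critical points of Gaussian mixtures in the way
we apply it in Lemma~\ref{lem:mult}. Adding a high pure power to each
equation and computing with traces are standard tools of real algebraic
geometry~\cite{bpr2006,jeronimo2010}.

\subsection{Fixed points and counting classes}
Etessami and Yannakakis~\cite{etessami2010} define $\FIXPa$ as the class of
problems reducible to approximating, in distance, a fixed point of an
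algebraic circuit. They prove that approximating a Nash equilibrium of a
three-player game in this sense is complete for it. PosSLP asks whether an
integer given by a $\{+,-,\times\}$ circuit is positive. It lies in
$\CH$~\cite{allender2009} and is not known to lie in $\mathsf{NP}$. Here
$\CH=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$, and
$\PH\subseteq\CH\subseteq\mathsf{PSPACE}$.

Andrews, Garg, and Schost~\cite{andrews2026} compute multivariate
resultants in $\CH$, and a recent preprint~\cite{openai2026} places the
existential theory of the reals there. Our cost analysis uses the same
principle as~\cite{allender2009,andrews2026}, namely constant-depth
arithmetic at exponential scale. All of these results concern polynomial
equations. For games, finding an equilibrium of positive index is
$\mathsf{PPADS}$-complete~\cite{kontogiannis2026}, and finding the one
selected by a homotopy is $\mathsf{PSPACE}$-complete~\cite{goldberg2013}.

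We know of no earlier unconditional complexity bound for approximating an
exact equilibrium of an arbitrary $\tanh$ network, and of no earlier
versions of the lower bounds proved here.

\section{The networks and the inference problem}
Norms without a subscript are maximum norms and their induced matrix
norms. For a polynomial or power series, $\norm\cdot_1$ is the sum of the
absolute values of its coefficients. Scalar functions act componentwise.
We use the existence, additivity, homotopy, and commutativity properties
of Brouwer degree and the fixed-point index~\cite{granas2003}.

After the input is absorbed into the bias, a network is an equation
\begin{equation}\label{eq:deq}
 x=\tanh(Wx+c),\qquad x\in\R^n,
\end{equation}
with rational data of total binary length $L$. The \emph{index} of an
isolated equilibrium is the degree of $x-\tanh(Wx+c)$ on a small ball
around it. Call the equilibrium \emph{robust} if its index is nonzero.
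Every continuous map sufficiently close to the layer then has a fixed
point nearby, whereas an equilibrium of index zero can be removed by an
arbitrarily small continuous perturbation. A unique equilibrium is robust,
and so is one with a nonsingular Jacobian. Contraction and Newton
certificates therefore always certify robust equilibria.

\begin{definition}[Inference problems]
Given \eqref{eq:deq} and $b$ in unary, \emph{certified inference} asks for
a rational $\widehat x$ with $\norm{\widehat x-x^*}\le2^{-b}$ for some
robust equilibrium $x^*$. \emph{Plain inference} allows $x^*$ to be any
equilibrium.
\end{definition}

The algorithm works in coordinates in which the layer is a rational
function of exponentials.

\begin{definition}[Exponential presentation]\label{def:presentation}
Let $m,d,\tau\ge1$ and $B\ge2$ be integers, and put
$\mathcal B=[-B,B]^m$. An exponential presentation is a map
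\[
 H(z)=z-\frac{P(e^z)}{Q(e^z)},\qquad z\in\R^m,
\]
where $P_1,\ldots,P_m,Q\in\Z[y_1,\ldots,y_m]$ have degree at most $d$ and
$\norm\cdot_1\le2^\tau$, the polynomial $Q$ is positive on
$(0,\infty)^m$, and $\norm{H(z)-z}\le B-2$ on $\mathcal B$.
\end{definition}

\begin{proposition}[Networks have presentations]\label{prop:presentation}
Consider a network $x=\tanh(A(Vx+w))$ of encoding length $L$, where
$A\in\Z^{n\times m}$ and $V,w$ are rational. It has a presentation with
\[
 d=1+\sum_{j,i}|A_{ji}|,\qquad \tau=O(L),\qquad
 B=\lceil2\norm V+2\norm w\rceil+2,
\]
such that $z\mapsto\tanh(Az/2)$ is an index-preserving bijection from the
zeros of $H$ to the equilibria. The choice $A=I$ covers every network
\eqref{eq:deq}.
\end{proposition}
\begin{proof}
Put $f(z)=\tanh(Az/2)$ and $g(x)=2(Vx+w)$. The layer is $f\circ g$, and we
take $H(z)=z-g(f(z))$. Commutativity of the fixed-point index gives the
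bijection. Split row $j$ of $A$ into its positive and negative parts,
$a_j^+-a_j^-$. With $y=e^z$,
\[
 f_j(z)=\frac{y^{a_j^+}-y^{a_j^-}}{y^{a_j^+}+y^{a_j^-}}.
\]
Let $Q$ be the product of these $n$ denominators and of the denominators
of the entries of $V$ and $w$. The bounds on $d$ and $\tau$ follow, and
$\norm f\le1$ gives the bound involving $B$.
\end{proof}

\section{Localization from small residuals}
Fix a presentation. The estimate needed by the algorithm is that every
connected region of sufficiently small residual has small diameter. Such
a region need not contain a zero. This weakness is what makes the estimate
accessible: the increment $H(a+v)-H(a)$ depends on the base point $a$ only
through $y=e^a$, so it can be studied algebraically in $y$. Define
\begin{equation}\label{eq:G}
\begin{aligned}
 G(y,v)&=Q(y)Q(ye^v)\bigl(H(a+v)-H(a)\bigr)\\
       &=Q(y)Q(ye^v)\,v-Q(y)P(ye^v)+Q(ye^v)P(y).
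\end{aligned}
\end{equation}

\subsection{Multiplicity and positivity bounds}
We use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If holomorphic germs $z_1(t),\ldots,z_k(t)$, $k\ge1$, are linearly
independent over $\mathbb Q$ modulo constants, then
$\C(z_1,\ldots,z_k,e^{z_1},\ldots,e^{z_k})$ has transcendence degree at
least $k+1$ over $\C$~\cite[Theorem~3]{ax1971}.
\item An isolated common zero in $\C^m$ of $m$ polynomials of degree at
most $\beta$ in $v_1,\ldots,v_m,e^{v_1},\ldots,e^{v_m}$ has multiplicity
at most $2^{m(m-1)/2}\beta^m(m\beta+1)^m$. This is Gabrielov's
bound~\cite{gabrielov1995} for a Pfaffian chain of order $m$ and degree
one. Multiplicity means the dimension of the local algebra.
\item An integer polynomial in $m$ variables, of degree $\Delta$ and with
$h$-bit coefficients, that is positive on the standard simplex is at least
$2^{-(h+1)\Delta^{m+1}}\Delta^{-(m+1)\Delta^{m+1}}$
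there~\cite[Theorem~1]{jeronimo2010}.
\end{enumerate}

\begin{lemma}[Uniform multiplicity]\label{lem:mult}
For every $y\in(0,\infty)^m$, the point $v=0$ is an isolated complex zero
of $G(y,\cdot)$, of multiplicity at most
\[
 \mu=2^{m(m-1)/2}(d+1)^m\bigl(m(d+1)+1\bigr)^m=(2d)^{O(m^2)}.
\]
\end{lemma}
\begin{proof}
If the zero is not isolated, there is a nonconstant holomorphic arc $z(t)$
through $a=\log y$ on which $H=H(a)$. Renumber so that $z_1,\ldots,z_k$ is
a maximal subset of its coordinates that is linearly independent over
$\mathbb Q$ modulo constants. Then $k\ge1$, and every $e^{z_j}$ is
algebraic over $\C(e^{z_1},\ldots,e^{z_k})$. So is every $z_j$, because
$z=H(a)+P(e^z)/Q(e^z)$. The transcendence degree in (F1) is thus at most
$k$, a contradiction. Now apply (F2) with $\beta=d+1$.
\end{proof}

In particular every equilibrium has an index. The indices sum to one, so
certified inference always has a valid answer.

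\begin{lemma}[Positive polynomials]\label{lem:positive}
Let $\Phi\in\Z[y_1,\ldots,y_m]$ be positive on $(0,\infty)^m$, with degree
at most $\Delta$, where $\Delta\ge1$, and with $\norm\Phi_1\le2^h$. Then
$\Phi(e^z)\ge2^{-(h+B)(2\Delta)^{O(m)}}$ on $\mathcal B$.
\end{lemma}
\begin{proof}
The substitution $y_i=4^{-B}+m4^Bt_i$ maps the standard simplex into the
positive orthant, and its image contains $[e^{-B},e^B]^m$. After
multiplication by $4^{B\Delta}$, the polynomial in $t$ has integer
coefficients of length $O(h+\Delta(B+\log m))$. Apply (F3).
\end{proof}

\subsection{The localization estimate}
\begin{proposition}[Localization]\label{prop:local}
There is an absolute integer constant $c_1$ such that
$\Lambda=(\tau+B)(2d)^{c_1m^4}$ has the following properties. First,
$\Lambda\ge\mu$, and $Q(e^z)\ge2^{-\Lambda}$ on $\mathcal B$. Second, if
$0<\varepsilon\le1$, every continuous path in $\mathcal B$ that starts at
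$a$ and reaches distance $\varepsilon$ from $a$ contains a point $z$ with
\[
 \norm{H(z)-H(a)}\ge2^{-\Lambda}\varepsilon^\mu.
\]
\end{proposition}
\begin{proof}
Call a quantity \emph{moderate} if it is at most
$(\tau+B)(2d)^{O(m^4)}$. The bound on $Q$ is Lemma~\ref{lem:positive}.

Let $\mathcal V$ be the space of real polynomials in $v$ of degree at most
$\mu$, with the monomials as an orthonormal basis. Its dimension is
$J=\binom{\mu+m}m=(2d)^{O(m^3)}$. Let $T(y):\mathcal V^m\to\mathcal V$ send
$(u_1,\ldots,u_m)$ to the Taylor polynomial of degree $\mu$ of
$\mu!\sum_ju_j(v)G_j(y,v)$. The complexified cokernel of $T(y)$ is a
quotient of the local algebra in Lemma~\ref{lem:mult}. Hence $T(y)$ has
rank at least $k=J-\mu\ge1$ for every positive $y$.

By \eqref{eq:G}, each $G_j$, as a power series in $(y,v)$, satisfies
$\norm{G_j}_1\le3\cdot4^\tau e^d$. The factor $\mu!$ clears the
denominators of its Taylor coefficients up to order $\mu$ in $v$. The
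entries of $T(y)$ are therefore integer polynomials of degree at most
$2d$ and norm at most $3\mu!\,4^\tau e^d$. Let $\Phi(y)$ be the sum of the
squares of all $k\times k$ minors, of which there are at most
$2^{(m+1)J}$. It is positive on the orthant, its degree is at most $4dJ$,
and $\log\norm\Phi_1$ is moderate. By Lemma~\ref{lem:positive},
$\log(1/\Phi(y))$ is moderate at $y=e^a$. If
$\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $T(y)$, then
$\Phi(y)$ is the $k$th elementary symmetric function of their squares, so
\[
 \Phi(y)\le2^J\sigma_1^{2(k-1)}\sigma_k^2.
\]
Since $\log\sigma_1$ is moderate, so is $\log(1/\sigma_k)$.

Fix a coordinate $i$. The span of the first $k$ left singular vectors has
codimension $\mu$ in $\mathcal V$, and the polynomials in $v_i$ alone form
a subspace of dimension $\mu+1$. Their intersection contains a unit vector
$p_i(v_i)=T(y)u$ with $\norm u_2\le1/\sigma_k$. The series
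$p_i-\mu!\sum_ju_jG_j$ has no terms of degree at most $\mu$, and the
logarithm of its norm $\norm\cdot_1$ is moderate. Together with
\eqref{eq:G}, this gives $\Gamma\ge1$, with $\log\Gamma$ moderate, such
that for real $v$
\begin{equation}\label{eq:division}
 |p_i(v_i)|\le\Gamma\bigl(\norm{H(a+v)-H(a)}+\rho^{\mu+1}\bigr)
 \qquad(\norm v\le\rho\le1).
\end{equation}

Take $\rho=\varepsilon16^{-\mu}/(2\Gamma)$ and stop the path when
$\norm v$ first equals $\rho$. Some coordinate $v_i$ has then taken every
value between $0$ and $\rho$, or between $0$ and $-\rho$. Lagrange
interpolation at $\mu+1$ equally spaced points of that interval gives
\[
 1\le\norm{p_i}_1\le
 \max|p_i|\sum_{j=0}^\mu\frac{(2\mu/\rho)^\mu}{j!\,(\mu-j)!}
 \le(16/\rho)^\mu\max|p_i|.
\]
Since $\Gamma\rho^{\mu+1}\le(\rho/16)^\mu/2$, inequality
\eqref{eq:division} yields a point of the path with
$\norm{H(z)-H(a)}\ge(\rho/16)^\mu/(2\Gamma)$. This is
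$\varepsilon^\mu2^{-\lambda}$ for a moderate $\lambda$.
\end{proof}

\section{Certified inference on every instance}
The algorithm replaces $H$ by a polynomial map and bisects a box while
keeping an odd number of the polynomial roots inside. Individual roots may
be artifacts of the approximation, but artifacts occur in small clusters
of even size. It is enough to place the walls of the box so that they
never cut a cluster.

\subsection{A polynomial surrogate}
For a positive integer $p$ and a large absolute integer constant $c_2$, put
\begin{gather*}
 \varepsilon=2^{-p},\qquad \delta=2^{-\Lambda-\mu p-1},\qquad
 h=c_2(\Lambda+\mu p),\\
 D=2dh+1,\qquad K=D^m,\qquad \omega=\frac1{8B(K+2)^2}.
\end{gather*}
Choose the least $p$ for which
\begin{equation}\label{eq:p}
 \varepsilon<\omega\,2^{-b}/3.
\end{equation}
Because $\log(1/\omega)=O(m\log(\Lambda p))$, one has
$p=O(b+m\log\Lambda)$ and $D=(\Lambda+b)^{O(1)}$.

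Let $E_h$ be the Taylor polynomial of degree $h$ of the exponential, let
$\kappa=2^{\Lambda+2}B^D(h!)^d/\delta$, and define
\begin{equation}\label{eq:F}
 F_i(z)=z_i^D+\kappa\bigl(Q(E_h(z))z_i-P_i(E_h(z))\bigr).
\end{equation}
These are integer polynomials whose second summands have degree less than
$D$. The system has no zeros at infinity, so by B\'ezout's theorem its
complex zeros form a multiset $\mathcal Z$ of odd size $K$. All counts of
points of $\mathcal Z$ below include multiplicity.

\begin{lemma}[Accuracy and parity]\label{lem:surrogate}
On $\mathcal B$,
\begin{equation}\label{eq:close}
 \norm{\frac{F(z)}{\kappa Q(e^z)}-H(z)}\le\delta/2.
\end{equation}
If $\Omega\subset\R^m$ is bounded and open and $F\ne0$ on $\partial\Omega$,
then $\deg(F,\Omega)\equiv|\mathcal Z\cap\Omega|\pmod2$.
\end{lemma}
\begin{proof}
For $h\ge6B$ and $|t|\le B$ one has $|e^t-E_h(t)|\le e^B2^{-h}\le1$.
The polynomials $P_i,Q$ are $d2^\tau(2e^B)^d$-Lipschitz on
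$[-2e^B,2e^B]^m$. The bracket in \eqref{eq:F} therefore differs from
$Q(e^z)H_i(z)$ by at most $2^{O(\tau+dB)-h}$, which is at most
$2^{-\Lambda}\delta/4$ for large $c_2$. Also
$|z_i^D/\kappa|\le2^{-\Lambda}\delta/4$. Division by
$Q(e^z)\ge2^{-\Lambda}$ proves \eqref{eq:close}.

For the second claim, take a small real vector that is a regular value of
the complex map $F$. Near a real zero of multiplicity $j$ it has exactly
$j$ complex preimages. The nonreal ones come in conjugate pairs, and each
real one contributes $\pm1$ to the degree.
\end{proof}

\subsection{Bisection with clear walls}
For a polynomial $q$ with rational coefficients, write
\[
 \chi_q(t)=\prod_{\zeta\in\mathcal Z}\bigl(t-q(\zeta)\bigr).
\]
Call a box $I=\prod_i[\alpha_i,\beta_i]$ \emph{clear} if every real
$\zeta\in\mathcal Z$ satisfies
\[
 \min\{|\zeta_i-\alpha_i|,|\zeta_i-\beta_i|\}\ge\omega(\beta_i-\alpha_i)
 \qquad\text{for all }i.
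\]
Call it \emph{odd} if $|\mathcal Z\cap I|$ is odd. Both operations of the
algorithm reduce to evaluating some $\chi_q$.

\begin{lemma}[Choosing a wall]\label{lem:wall}
Divide an interval $[\alpha,\beta]$ of length $w$ into $4(K+2)^2$ equal
parts. Let $t^*$ be a division point that maximizes the absolute value of
$f(t)=(t-\alpha)(t-\beta)\chi_{z_i}(t)$. Then
$|t^*-\zeta_i|\ge w/(4(K+2)^2)$ for every real $\zeta\in\mathcal Z$.
\end{lemma}
\begin{proof}
Let $M>0$ be the maximum of $|f|$ on the interval. Markov's inequality
gives $|f'|\le2(K+2)^2M/w$ there. Hence $|f(t^*)|\ge3M/4$, and $t^*$ is at
distance at least $3w/(8(K+2)^2)$ from every root in the interval. The
endpoints are roots, so the same bound holds for all real roots.
\end{proof}

\begin{lemma}[Testing parity]\label{lem:parity}
For a clear box $I$, put
\[
 q_I(z)=\sum_{i=1}^m
 \left(\frac{2z_i-\alpha_i-\beta_i}{\beta_i-\alpha_i}\right)^{2m/\omega}.
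\]
Among $K+1$ equally spaced points of $[1/2,1]$ there is a $t$ with
$\chi_{q_I}(t)\ne0$. For any such $t$, the box is odd exactly when
$\chi_{q_I}(t)>0$.
\end{lemma}
\begin{proof}
The first claim holds because $\chi_{q_I}$ has degree $K$. A real root
inside $I$ has $q_I\le m(1-2\omega)^{2m/\omega}\le me^{-4m}<1/2$, and a
real root outside $I$ has $q_I>1$. Conjugate pairs contribute positive
factors. Thus $\chi_{q_I}(t)>0$ exactly when the number of real roots
outside $I$ is even. The total number of real roots is odd, since $K$ is.
\end{proof}

\paragraph{The algorithm.}
For each $i$, choose $\alpha_i\in[-B,-B+1]$ and $\beta_i\in[B-1,B]$ by
Lemma~\ref{lem:wall}. While some side of the current box is longer than
$2^{-b}$, apply Lemma~\ref{lem:wall} to the middle third of that side, cut
the box at the resulting point, and use Lemma~\ref{lem:parity} to keep an
odd part.

\begin{proposition}[Correctness]\label{prop:correct}
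After $O(m(b+\log B))$ cuts, the algorithm stops with a box whose sides
are at most $2^{-b}$ and which contains a zero of $H$ of odd index.
\end{proposition}
\begin{proof}
The initial box is clear because $1/(4(K+2)^2)=2B\omega$. On its boundary
$\norm z\ge B-1$, while $F/(\kappa Q(e^z))$ is within $B-2+\delta/2$ of
$z$. Hence $F$ has degree one on this box, which is odd by
Lemma~\ref{lem:surrogate}. A cut of a side of length $w$ has clearance at
least $w/(12(K+2)^2)\ge\omega w$. Both parts are therefore clear, and one
of them is odd. Each cut multiplies a side by a factor in $[1/3,2/3]$.
This bounds the number of cuts and shows that all sides of the final box
$I$ exceed $2^{-b}/3$. By \eqref{eq:p}, every point of $\mathcal Z\cap I$
is farther than $\varepsilon$ from $\partial I$.

Let $\mathcal U=\{z\in\mathcal B:\norm{H(z)}<\delta\}$. It lies in
$(-B+1,B-1)^m$, so it is open, and $\norm H=\delta$ on the boundary of
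each of its components. Along a path in $\mathcal U$ the map $H$ varies by
less than $2\delta=2^{-\Lambda}\varepsilon^\mu$.
Proposition~\ref{prop:local} shows that every component has diameter at
most $\varepsilon$.

By \eqref{eq:close}, each point of $\mathcal Z\cap I$ lies in
$\mathcal U$, and its whole component lies in $I$. Since $I$ is odd, some
component $\Omega\subset I$ contains an odd number of points of
$\mathcal Z$. On $\partial\Omega$ the error in \eqref{eq:close} is smaller
than $\norm H$. Thus $\deg(H,\Omega)=\deg(F,\Omega)$, and this number is
odd. The zeros of $H$ in $\Omega$ are finite in number by
Lemma~\ref{lem:mult}, so one of them has odd index.
\end{proof}

\subsection{Bit complexity}
\begin{lemma}[Constant-depth evaluation]\label{lem:cost}
Each wall choice and parity test can be computed from $P$, $Q$, the
parameters, and the box endpoints in a bounded number of rounds of
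iterated addition, iterated multiplication, division, and comparison of
integers. The number of operands and their lengths are
$(\Lambda+b)^{O(m^2)}$.
\end{lemma}
\begin{proof}
Write $F_i=z_i^D-R_i$, with $\deg R_i<D$. For systems of this form, the
logarithmic residue formula~\cite{aizenberg1983,cattani1996} states that
$\sum_{\zeta\in\mathcal Z}f(\zeta)$, for any polynomial $f$, is the
coefficient of $(z_1\cdots z_m)^{-1}$ in
\[
 f\,\det\!\left(\frac{\partial F_i}{\partial z_j}\right)
 \prod_{i=1}^m\sum_{k_i\ge0}R_i^{k_i}z_i^{-D(k_i+1)}.
\]
The term with indices $k_1,\ldots,k_m$ has total degree at most
$\deg f-m-\sum_ik_i$, so each series may be stopped at $k_i=\deg f$.
Taking $f=q^j$ gives the power sums $s_j=\sum_\zeta q(\zeta)^j$ for all
$j\le K$ in parallel. They determine $\chi_q$ through
\[
 t^K\chi_q(1/t)\equiv
 \sum_{l=0}^K\frac1{l!}\Bigl(-\sum_{j=1}^K\frac{s_jt^j}j\Bigr)^l
 \pmod{t^{K+1}}.
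\]
The determinant is a sum of $m!$ products. These formulas and
\eqref{eq:F} thus use a bounded number of layers of sums, products, and
coefficient extractions. Each cut adds $O(\log K)$ bits to the endpoints.
After denominators are cleared, all degrees and coefficient lengths are
$(\Lambda+b)^{O(m)}$, and each polynomial has $(\Lambda+b)^{O(m^2)}$
monomials. Kronecker substitution of sufficiently large powers of two for
the variables turns polynomial sums and products into integer ones, and
coefficient extraction into division with remainder. Evaluating $\chi_q$
on a grid and comparing the values takes a bounded number of further
rounds.
\end{proof}

\begin{theorem}[Certified inference without promises]\label{thm:main}
A deterministic algorithm solves certified inference for every rational
$\tanh$ network, and the equilibrium it approximates has odd index.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
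\item The algorithm runs in time polynomial in $L+b$ with an oracle for a
fixed language in $\CH$. In particular it runs in polynomial space.
\item On a network given as $x=\tanh(A(Vx+w))$ with
$A\in\Z^{n\times m}$, its bit cost without an oracle is
\[
 \Bigl(L+b+\sum_{j,i}|A_{ji}|+\norm V+\norm w\Bigr)^{O(m^6)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:correct} to the presentation from
Proposition~\ref{prop:presentation}, with $b+\lceil\log_2d\rceil+1$ in
place of $b$. The map $z\mapsto\tanh(Az/2)$ is $d$-Lipschitz. Evaluate it
at the center of the final box to accuracy $2^{-b-1}$. This takes
polynomial time, since large arguments can be saturated, and it gives the
required state. Lemma~\ref{lem:cost} and the value of $\Lambda$ prove (ii).

For (i), take $A=I$. Then $\Lambda=2^{\mathrm{poly}(L)}$, and $P,Q$ are
themselves built by a bounded number of rounds of sums and products. The
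integer operations in Lemma~\ref{lem:cost} belong to
$\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$~\cite{hesse2002}. Each test is
therefore computed by a uniform threshold circuit of constant depth and
size $2^{\mathrm{poly}(L+b)}$. The output bits of such circuits are
computable in a fixed level of $\CH$; see~\cite{allender2009}
and~\cite[Section~1.3.2]{andrews2026}. The bisection makes polynomially
many tests and stores endpoints of polynomial length.
\end{proof}

\begin{corollary}[Polynomial time at fixed interface dimension]
\label{cor:factorized}
Consider the factorized network
\[
 x=\tanh(MCN^Tx+Uu+c),\qquad M,N\in\mathbb Q^{n\times r},\quad
 u\in\mathbb Q^{d_u}.
\]
Suppose the entries of $M,U,c$ lie in $q^{-1}\Z$ for a positive integer
$q$, and let $R$ bound $q$ and the magnitudes of all entries. Certified
inference has bit cost $(L+b+R)^{O((r+d_u+1)^6)}$. If the entries of $u$
also lie in $q^{-1}\Z$, the exponent is $O((r+1)^6)$ for every $d_u$.
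\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main}(ii) with $A=q\,(M\;U\;c)$ and
$Vx+w=q^{-1}(CN^Tx,u,1)$. For the last claim, first absorb $Uu$ into $c$
and replace $q$ by $q^2$.
\end{proof}

\begin{remark}[Other layers]
Theorem~\ref{thm:main}(i) holds with the same proof for $x=f(g(x))$, where
$f$ consists of $\tanh$, logistic, and softmax blocks and $g$ is an
explicitly listed polynomial map with rational coefficients and
polynomially bounded degree. Indeed, after rescaling the $\tanh$
coordinates, $g\circ f$ is a bounded rational function of $e^z$ with
positive denominator. This includes multiplicatively gated layers and the
logit equilibria of normal-form games.
\end{remark}

\section{A counting obstruction to certified inference}
In this section and the next, a \emph{signal} is a rational affine form
in the neuron states. Adding one neuron makes $\tanh u$ a signal whenever
$u$ is. Put
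\[
 \psi(x)=\atanh x-x=x^3/3+x^5/5+\cdots.
\]
This is an odd increasing bijection from $(-1,1)$ to $\R$. On that
interval the residual $x-\tanh(x+u)$ has the sign of $\psi(x)-u$. A neuron
with unit self-weight and input $u$ therefore enforces $\psi(x)=u$.

A function is in $\mathsf{GapP}$ if it is the difference of two
$\#\mathsf P$ functions. Equivalently, its value is
\begin{equation}\label{eq:gap}
 \iota=\sum_{w:\ \mathcal C(w)=1}(-1)^{w_1}
\end{equation}
for a Boolean circuit $\mathcal C$ computable in polynomial time from its
input.

\subsection{Signed counts as ternary linear systems}
\begin{lemma}\label{lem:ternary}
From $\mathcal C$ one can construct in polynomial time linear forms
$\ell_j(\sigma_0,\ldots,\sigma_k)$ with coefficients in $\{0,\pm1,\pm2\}$
that have the following property. Call $\sigma\in\{-1,0,1\}^{k+1}$
\emph{accepted} if $\sigma_0=1$ and all $\ell_j(\sigma)=0$. Then
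\[
 \sum_{\sigma\ \mathrm{accepted}}(-1)^{\#\{i:\ \sigma_i=0\}}=\iota.
\]
\end{lemma}
\begin{proof}
Represent each bit by a pair with $\sigma_i+\sigma_i'=\sigma_0$. When
$\sigma_0=1$, the pair is $(0,1)$ or $(1,0)$ and has exactly one zero.
Write $\mathcal C$ with NAND gates. For a gate with inputs $a,a'$ and
output $g$, add a bit $s$ and impose
$\sigma_a+\sigma_{a'}+2\sigma_g-\sigma_s=2\sigma_0$. This determines
$\sigma_s$ and the correct $\sigma_g$. Require the output bit to equal
$\sigma_0$. Accepted vectors now correspond bijectively to satisfying
assignments, and they all have the same number of zeros. Finally add one
unpaired variable, constrained to equal a member of the pair representing
$w_1$. One of the two choices of member makes every sign $(-1)^{w_1}$.
\end{proof}

\subsection{Two equilibria with prescribed indices}
\begin{theorem}[Counting by an index]\label{thm:counting}
There is an absolute constant $\beta\in(0,1)$ with the following property.
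From $\mathcal C$ one can construct in polynomial time a $\tanh$ network
with weights and biases in a fixed finite set and with exactly two
equilibria. A designated neuron equals $0$ at the first and $\beta$ at the
second. Their indices are $\iota$ and $1-\iota$, respectively.
\end{theorem}
\begin{proof}
A neuron $t$ will control a bank of neurons $\xi_i$, each of which has
three solutions for $0<t<\beta$ and one solution otherwise. The resulting
branches meet at $t=0$ and $t=\beta$. The drive on $t$ will be negative on
the accepted branches and positive on the others.

\emph{Fixed components.} With $a_0=\tanh1$, define
\[
 S(u)=2\tanh1-\tanh(1+u)-\tanh(1-u)
     =\frac{2a_0(1-a_0^2)\tanh^2u}{1-a_0^2\tanh^2u}.
\]
This function is even and increasing in $|u|$, and $S(u)/u^2$ is positive
and analytic. For a small rational $\epsilon>0$ put
\[
 \Pi(u,v)=S(\epsilon(u+v))-S(\epsilon(u-v)),\qquad
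 E(t)=\epsilon S(t)-\psi(t).
\]
Both $S$ and $\Pi$ can be applied to signals by adding feedforward
neurons. The function $\Pi$ is odd in each argument. For $|u|,|v|\le2$ it
thus has the form $uv\,g(u^2,v^2)$, where
$g=2S''(0)\epsilon^2+O(\epsilon^4)$ and the first derivatives of $g$ are
$O(\epsilon^4)$.

The function $\psi(t)/t^2$ has derivative at least $1/3$ on $(-1,1)$, and
so does $\psi(\xi)/\xi$ as a function of $\xi^2\in[0,1)$. Both vanish at
zero and tend to infinity at one. We can therefore fix $\epsilon$ so that
$g>0$ and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $E(t)/t^2$ has negative derivative and a single zero
$\beta\in(0,1)$.
\item For $|\nu|<1$, the function $\xi\mapsto\psi(\xi)-\Pi(\nu,\xi)$ has
only the zero $\xi=0$ if $\nu\le0$, with positive derivative there if
$\nu<0$. If $\nu>0$, it has exactly the zeros $0,\pm s$, with negative
derivative at $0$, positive derivative at $\pm s$, and $s^2\asymp\nu$.
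\end{enumerate}
Here $s>0$, and $\asymp$ means equality up to absolute positive factors.

Given a neuron $t$, form the signal $e(t)=\tanh(t+\epsilon S(t))-t$. Since
$e(t)=\tanh(\atanh t+E(t))-t$, it equals $E(t)$ times a positive
continuous function. Add the neurons
\[
 \nu=\tanh\bigl(\nu+\Pi(t,e(t))\bigr),\qquad
 \xi_i=\tanh\bigl(\xi_i+\Pi(\nu,\xi_i)\bigr)\quad(0\le i\le k).
\]
Then $\nu=\nu(t)$ is a continuous function of $t$ with the sign of
$t(\beta-t)$. On $(0,\beta)$,
\[
 E(t)\asymp t^2(\beta-t),\qquad \nu\asymp t(\beta-t)^{1/3},\qquad
 s-\tanh s\asymp s^3\asymp t^{3/2}(\beta-t)^{1/2}.
\]
Hence there are absolute positive integers $K_1,K_2$ such that
\begin{equation}\label{eq:dominate}
 0<E(t)<K_1(s-\tanh s)<K_2S(s)\qquad(0<t<\beta).
\end{equation}

\emph{The feedback equation.} With the forms of Lemma~\ref{lem:ternary},
let
\[
 t=\tanh\Bigl(t+\epsilon S(t)+K_2\sum_jS(\ell_j(\xi))
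              -K_1(\xi_0-\tanh\xi_0)\Bigr).
\]
All weights and biases come from a fixed finite set. The residual of this
equation has the sign of $-\Theta$, where
\[
 \Theta(t,\xi)=E(t)+K_2\sum_jS(\ell_j(\xi))-K_1(\xi_0-\tanh\xi_0).
\]
Suppose all the other equations hold. If $t\notin(0,\beta)$, then $\xi=0$
and $\Theta=E(t)$, which vanishes only at $0$ and $\beta$. If
$t\in(0,\beta)$, then $\xi=s\sigma$ for some
$\sigma\in\{-1,0,1\}^{k+1}$. A violated linear constraint contributes at
least $K_2S(s)$. By \eqref{eq:dominate}, $\Theta<0$ when $\sigma$ is
accepted and $\Theta>0$ otherwise. There are thus exactly two equilibria.

\emph{The indices.} Given $(t,\xi)$, the equations of the remaining
neurons are triangular, and each residual is strictly increasing in its
own variable. They have a unique solution $x'=\varphi(t,\xi)$, which is
continuous. Deform these residuals linearly to $x'-\varphi(t,\xi)$, and
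then deform $x'$ to $\varphi(t,\xi)$ in the other equations. Neither step
changes the zero set. The indices are therefore those of the reduced map.
Its components have the signs of $(-\Theta,X)$, where
$X_i=\psi(\xi_i)-\Pi(\nu(t),\xi_i)$, so we may use the latter map.

The map $X$ has no zeros with any $|\xi_i|$ near one. The degree of
$(-\Theta,X)$ on the slab $t_-<t<t_+$, with $t_-=-1/2$ and $t_+=\beta/2$,
equals
\[
 \deg\bigl(X(t_-,\cdot),\{\Theta(t_-,\cdot)>0\}\bigr)
 -\deg\bigl(X(t_+,\cdot),\{\Theta(t_+,\cdot)>0\}\bigr).
\]
To see this, make a small generic smooth perturbation. The zero set of $X$
becomes a union of oriented arcs and loops, and along each of them the
signed count of zeros of $\Theta$ telescopes to the signs at its ends.

By (b), the first term is one. At $t_+$, the zero $s\sigma$ of $X$ has
sign $(-1)^{\#\{i:\ \sigma_i=0\}}$. These signs sum to $(1-1+1)^{k+1}=1$
over all $\sigma$, and to $\iota$ over the accepted ones. The second term
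is therefore $1-\iota$. The equilibrium with $t=0$ has index $\iota$, and
the two indices sum to one.
\end{proof}

\begin{corollary}[Hardness for the polynomial hierarchy]\label{cor:ph}
Every language in $\PH$ is decidable in bounded-error randomized
polynomial time with one call to certified inference, at constant $b$, on
a network of Theorem~\ref{thm:counting}. Consequently certified inference
is not in $\FP^{\PH}$ unless $\PH$ collapses.
\end{corollary}
\begin{proof}
By the theorem of Toda and Ogiwara~\cite{toda1992,fortnow1997}, for each
language in $\PH$ there is a $\mathsf{GapP}$ function of the input and a
polynomial-length random string that equals the membership indicator with
probability at least $2/3$. Draw the string and build the network for the
corresponding count \eqref{eq:gap}. If $\iota=1$, the only robust
equilibrium has $t=0$. If $\iota=0$, it has $t=\beta$. Any fixed accuracy
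$2^{-b}<\beta/2$ distinguishes the two cases. A solver in
$\FP^{\Sigma_j^p}$ would give
$\PH\subseteq\mathsf{BPP}^{\Sigma_j^p}\subseteq\Sigma_{j+2}^p$.
\end{proof}

\section{Arithmetic obstructions to plain inference}
In the preceding networks the equilibria are easy to locate, and the
difficulty lies in deciding which one is robust. We now show that locating
any equilibrium is also hard. The reason is that $O(k)$ neurons can
multiply two signals with error doubly exponentially small in $k$.

\subsection{Amplification and multiplication}
Fix $k\ge2$ and put $\eta=2^{-3^k}$. Given a signal $u$, set $a_0=u$, add
the chain $a_j=\tanh(a_j+a_{j-1})$ for $1\le j\le k$, and write
$\amp(u)=a_k$. The chain has a unique solution, and $\amp$ is continuous,
odd, bounded, and increasing. Since $a_{j-1}=\psi(a_j)$ and
$|\psi(a)|\le|a|^3$ for $|a|\le1/2$,
\begin{equation}\label{eq:amp}
 |\amp(u)|\le1/2\quad\Longrightarrow\quad|u|\le\eta.
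\end{equation}

\begin{lemma}[Multiplication module]\label{lem:multiply}
There is a module of $O(k)$ neurons, with weights and biases in a fixed
finite set, that has a unique equilibrium for every pair of inputs $u,v$.
If $|u|,|v|\le2$, its output signal is within $2^{12}\eta$ of $uv$.
\end{lemma}
\begin{proof}
Close a loop $w=\amp(t-\tanh w)$. The right side is bounded and decreasing
in $w$, so there is exactly one solution. If $|t|\le2/5<\tanh(1/2)$, then
$|w|>1/2$ would give the two sides opposite signs. Thus $|w|\le1/2$, and
\eqref{eq:amp} gives $|w-\atanh t|\le2\eta$.

For $|s|\le1/8$ the addition formula for $\tanh$ gives
\[
 \frac1{1+s}=\frac38\Bigl(3-\tanh\bigl(\atanh(3s)+\atanh\tfrac13\bigr)\Bigr).
\]
Two loops and one further neuron therefore produce a signal $\rec(s)$
within $2\eta$ of $1/(1+s)$. We obtain squares from reciprocals, a
classical device that is also used in~\cite{abrahamsen2018}. Set
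\[
 \sqr(s)=1-\rec\Bigl(\frac{\rec(s)+\rec(-s)}2-1\Bigr).
\]
The inner argument is within $2\eta$ of $s^2/(1-s^2)\in[0,1/63]$, so it is
in the admissible range. The function $1/(1+s)$ is $2$-Lipschitz on that
range, and hence $|\sqr(s)-s^2|\le6\eta$. The output is
$256\,[\sqr((u+v)/32)-\sqr((u-v)/32)]$. Uniqueness holds because the loops
are connected acyclically.
\end{proof}

\subsection{The two reductions}
\begin{theorem}[Hardness of plain inference]\label{thm:arithmetic}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Plain inference with $b=2$ is PosSLP-hard on networks that have a
unique equilibrium and weights and biases in a fixed finite set.
\item Plain inference on general rational networks is $\FIXPa$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take a circuit with $s$ gates that computes an integer $Y$ from the
constant one. Represent each gate value as $u/v$, starting from $(1,1)$.
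Use $(uu',vv')$ for a product and $((uv'\pm u'v)/2,\,vv'/2)$ for a sum or
difference. By induction $|u|\le1$ and $2^{-2^s}\le v\le1$. At the output,
$2u-v=(2Y-1)v$ has magnitude at least $2^{-2^s}$, and it is positive
exactly when $Y>0$.

Implement the products by Lemma~\ref{lem:multiply} with $k=s+4$. An error
$\gamma\le1$ grows to at most $3\gamma+2^{12}\eta$ at each gate, so all
errors are at most $3^s2^{12}\eta$. Since
$(3^{s+1}2^{12}+1)\eta<2^{-2^s}$, the computed signal for $2u-v$ has the
correct sign and magnitude greater than $\eta$. A final amplifier outputs
a value above $1/2$ or below $-1/2$ accordingly. The modules are connected
acyclically, so the equilibrium is unique.

(ii) Take a three-player game of encoding length $L_0$ and a requested
distance $2^{-b}$ to a Nash equilibrium. Let $p_{ia}\in[0,1]$ be the weight
that player $i$ puts on action $a$. Scale the payoffs by a positive factor
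and add $1/2$, so that the payoff $U_{ia}(p)$ of this action is $1/2$ plus
a bilinear form with $\norm\cdot_1\le1/6$. Introduce $v_i\in[0,1]$, and
associate the drive $U_{ia}(p)-v_i$ with $p_{ia}$ and the drive
$\sum_ap_{ia}-1$ with $v_i$. Write $\xi=(p,v)$, let $f_j$ be the drive of
$\xi_j$, and put
\[
 \Delta(\xi)=\max_j\max\{(1-\xi_j)f_j(\xi),\,-\xi_jf_j(\xi)\}\ge0.
\]

Suppose $\Delta(\xi)=0$, so that a positive drive forces its variable to
one and a negative drive forces it to zero. If $\sum_ap_{ia}>1$, then
$v_i=1$ and all $p_{ia}=0$. If $\sum_ap_{ia}<1$, then $v_i=0$ and all
$p_{ia}=1$. Both cases are contradictory, so $p$ is a mixed profile. If
$p_{ia}>0$, every other action $a'$ has $p_{ia'}<1$, and hence
$U_{ia}\ge v_i\ge U_{ia'}$. Thus $p$ is a Nash equilibrium.

Consider the numbers $\gamma>0$ for which every point of the cube with
$\Delta\le\gamma$ is within $2^{-b-1}$ of a zero of $\Delta$. By
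compactness they form a nonempty interval with left endpoint zero. This
interval is defined by a formula of polynomial size with two quantifier
blocks and degree at most three. Quantifier
elimination~\cite[Theorem~14.16]{bpr2006} describes it by univariate
integer polynomials with coefficients of length $2^{\mathrm{poly}(L_0+b)}$.
By Cauchy's root bound, it contains $2^{-2^{k_0}}$ for some
$k_0=\mathrm{poly}(L_0+b)$.

Now compute signals $\widehat f_j$ with
$|\widehat f_j-f_j(\xi)|\le2^{12}\eta$ by Lemma~\ref{lem:multiply}, and
close the network by
\[
 \xi_j=\frac{1+x_j}2,\qquad x_j=\tanh\bigl(3^k\amp(\widehat f_j)\bigr).
\]
At any equilibrium, $f_j>2^{13}\eta$ implies $\amp(\widehat f_j)>1/2$ and
thus $1-\xi_j\le e^{-3^k}\le\eta$. Likewise $f_j<-2^{13}\eta$ implies
$\xi_j\le\eta$. As $|f_j|\le L_0$, we obtain
$\Delta(\xi)\le(2^{13}+L_0)\eta$, which is at most $2^{-2^{k_0}}$ for a
polynomially bounded $k$. Plain inference to accuracy $2^{-b-1}$ therefore
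approximates a Nash equilibrium to distance $2^{-b}$. That problem is
$\FIXPa$-complete~\cite{etessami2010}.
\end{proof}

\section{Guarantees and remaining boundaries}
\label{sec:scope}
\begin{table}[H]
\centering
\small
\begin{tabular}{@{}p{0.40\linewidth}p{0.24\linewidth}p{0.29\linewidth}@{}}
\toprule
instances and task & upper bound & lower bound\\
\midrule
all networks, certified inference
& $\FP^{\CH}$ (Thm.~\ref{thm:main})
& $\PH$-hard under randomized reductions (Cor.~\ref{cor:ph})\\
\addlinespace
all networks, plain inference
& $\FP^{\CH}$
& $\FIXPa$-hard (Thm.~\ref{thm:arithmetic})\\
\addlinespace
unique equilibrium, bounded weights
& $\FP^{\CH}$
& PosSLP-hard (Thm.~\ref{thm:arithmetic})\\
\addlinespace
fixed interface dimension, polynomially quantized data
& polynomial time (Cor.~\ref{cor:factorized})
& \\
\bottomrule
\end{tabular}
\caption{Inference without contraction, conditioning, or branch-length
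promises.}
\end{table}

\paragraph{Branch selection.}
The algorithm returns some robust equilibrium. In a multistable network
this need not be the one selected by the continuation branch
of~\cite{borisevich2026}. Selection without promises meets a separate
arithmetic difficulty. In $x=\tanh(sx+\gamma)$, with $s$ swept from $0$ to
$2$, the branch from the start root ends at an equilibrium with the sign
of $\gamma$ whenever $\gamma\ne0$. The number $\gamma$ can be any signal of
a feedforward $\tanh$ network. A total selection algorithm would find the
sign of every nonzero number of this kind and also halt when it is zero.
We know of no unconditional way to do this.

\paragraph{Limits of the bounds.}
We do not prove completeness for a single complexity class. The polynomial
bound requires a common polynomially bounded denominator in $M,U,c$ and
polynomially bounded magnitudes, and it does not allow an additional
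block-local recurrence. Its exponent is far too large for practical use.

\section{Conclusion}
Certified inference for $\tanh$ equilibrium networks never has to be
inconclusive. Theorem~\ref{thm:main} locates an exact robust equilibrium of
every rational network within the counting hierarchy, and
Corollary~\ref{cor:factorized} does so in polynomial time for quantized
recurrences of fixed rank. For general recurrences, a polynomial-time
guarantee must restrict the instances unless the polynomial hierarchy
collapses (Corollary~\ref{cor:ph}). Uniqueness of the equilibrium is not a
sufficient restriction unless PosSLP is in $\mathsf P$
(Theorem~\ref{thm:arithmetic}). It remains open whether plain inference
belongs to $\FIXPa$, and whether the fixed-rank bound holds without
quantization.

\end{document}
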